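# A Sharp Order Barrier for the Spectral Reality of One-Sided Finite-Difference Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Gao and Shao proved that two nonsymmetric fourth-order Dirichlet Laplacians have real and positive spectra. We study, on a uniform grid, the central scheme of order $2\ell\ge4$ closed by one-sided formulas on the $d+1$ points nearest to each end, where $d\in\{2\ell-1,2\ell,2\ell+1\}$. If $d\le5$, the eigenvalues are real, positive and simple for every matrix dimension $n\ge2\ell+1$; this case includes a sixth-order scheme. If $d\ge6$, there are nonreal eigenvalues for all sufficiently large $n$. Thus six is the highest order at which a scheme of this family has real spectrum on all grids. We also give, for every $\ell\ge2$, an explicit wider closure of order $2\ell$ whose eigenvalues are real, positive and simple for $n\ge3\ell(2\ell+1)^2$.

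**AMS subject classifications (2020).** 65N06, 65N25, 15A18, 15B05

## 1 Introduction

The Dirichlet eigenvalue problem
$$-u''=\lambda u\quad\text{in }(0,1),\qquad u(0)=u(1)=0,$$
has the simple positive eigenvalues $(k\pi)^2$. A central difference of order greater than two does not fit next to the boundary, and the one-sided formulas used there make the discrete Laplacian nonsymmetric. Its spectrum then need not be real. This matters in practice, since a nonreal eigenvalue produces an exponentially growing solution of the semidiscrete wave equation.

Zhao [10] found spurious modes of high-order one-sided schemes numerically. Feng, Gao and Shao [6] proved that the Bramble–Hubbard scheme [4] and the fourth-order one-sided scheme have real and positive spectra for all dimensions $n\ge5$. They also showed by exact computation that the one-sided schemes of widths $7,9,\dots,41$ have nonreal eigenvalues at $n=50$, and they left the general case open. Much earlier, Price [9] applied oscillation matrices to fourth-order schemes of Bramble–Hubbard type, and we claim no novelty for that scheme. Other closures obtain a real spectrum by being self-adjoint in a weighted inner product, as in the summation-by-parts [8] and mimetic [5] approaches. Nonreal eigenvalues of certain mimetic operators of orders six and eight are reported in [5].

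In this work, we decide the question for a family that contains both schemes of [6] and their extensions to every order. The spectrum is real on all grids exactly when the boundary formulas use at most six points. On the positive side, this extends the theorems of [6] to a sixth-order scheme and to the fully fourth-order closure, and adds simplicity and error bounds. On the negative side, it proves for every order $2\ell\ge6$, on sufficiently fine grids, the failure observed in [6]. We then show that spreading out the boundary nodes restores a real spectrum at every even order, on grids large enough to contain those nodes.

We split eigenvectors by parity, as in [6], and use the normal-mode analysis of [7]. See [2] for boundary eigenvalues of quasi-Toeplitz matrices and [3] for counting them by winding numbers. The main new tool is an integral formula for the boundary determinant that holds at every order. The decimal constants in the proofs are rounded values of elementary functions, and no symbolic computation is needed.

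Section 2 defines the schemes and states the results. Sections 3, 4 and 5 prove the three theorems, and Section 6 concludes. Two groups of estimates are deferred to the appendices.

## 2 Preliminaries

Let $N=n+1$ and $h=1/N$, and let $u_j$ denote the value at $jh$. The factor $h^{-2}$ is omitted from all matrices. Reality and positivity pass to boxes in higher dimensions through Kronecker sums.

### 2.1 One-Sided Schemes

Write $(Eu)_j=u_{j+1}$ and $X(z)=2-z-z^{-1}$, and put $K=X(E)$. The central formula of order $2\ell$ is $p(K)$, where
$$p(x)=\sum_{k=1}^{\ell}c_kx^k=x+\frac{x^2}{12}+\frac{x^3}{90}+\cdots,\qquad c_k=\frac{2}{k^2\binom{2k}{k}}.$$
This is a partial sum of the series of $4\arcsin^2(\sqrt x/2)$. Hence
$$p(X(e^s))=-s^2+O(s^{2\ell+2}),\qquad \Lambda:=p(4)<\pi^2, \tag{2.1}$$
and $p(K)$ is exact on polynomials of degree at most $2\ell+1$.

Let $\ell\ge2$, $d\in\{2\ell-1,2\ell,2\ell+1\}$ and $n\ge2\ell+1$. We define $L=L_{\ell,d}\in\mathbb R^{n\times n}$ as follows, with $u_0=u_N=0$. Rows $\ell,\dots,N-\ell$ use $p(K)$. For $1\le i<\ell$, row $i$ is $-P''(i)$, where $P$ is the polynomial of degree at most $d$ interpolating $u$ at $0,1,\dots,d$. The last rows are the mirror images of the first.

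The one-sided schemes of [6] are those with $d=2\ell$. There are four schemes with $d\le5$. Their first rows, acting on $u_0,u_1,\dots$, are listed below.

| $(\ell,d)$ | Scheme | $12\times$ first row |
|---|---|---|
| $(2,3)$ | Bramble–Hubbard | $-12,\,24,\,-12$ |
| $(2,4)$ | fourth-order one-sided | $-11,\,20,\,-6,\,-4,\,1$ |
| $(2,5)$ | fully fourth-order | $-10,\,15,\,4,\,-14,\,6,\,-1$ |
| $(3,5)$ | sixth-order | $-10,\,15,\,4,\,-14,\,6,\,-1$ |

The second row of $L_{3,5}$ is the fourth-order central formula.

**Theorem 1.** *Let $d\le5$. For every $n\ge2\ell+1$, the eigenvalues of $L_{\ell,d}$ are real and simple, and they satisfy $0<\lambda_1<\dots<\lambda_n<\Lambda$. Moreover, with an absolute constant $C$,*
$$|h^{-2}\lambda_k-(k\pi)^2|\le Ck^{2\ell+2}h^{2\ell},\qquad 1\le k\le n.$$

**Theorem 2.** *Let $d\ge6$. There is an integer $\nu=\nu_{\ell,d}\ge1$ such that, for all sufficiently large $n$, the matrix $L_{\ell,d}$ has at least $4\nu$ nonreal eigenvalues, counted with multiplicity. They converge to nonreal limits as $n\to\infty$. Moreover, $4\nu\ge(2/3-o(1))d$ as $d\to\infty$.*

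After scaling by $h^{-2}$, the imaginary parts of these eigenvalues grow like $n^2$, as observed in [6] for $\ell=3$.

### 2.2 Stretched Schemes

Put $M=3\ell$, and now let $P$ be the polynomial of degree at most $2\ell+1$ interpolating $u$ at the nodes $Mk^2$, $0\le k\le2\ell+1$. Define ghost values by
$$u_{-j}=-u_j+P(j)+P(-j),\qquad 1\le j<\ell,$$
and symmetrically at the right end. Applying $p(K)$ at $1,\dots,n$ gives a matrix $\widetilde L_\ell$. Only its first and last $\ell-1$ rows differ from the central formula. Every row is exact on polynomials of degree at most $2\ell+1$, so the truncation error is $O(h^{2\ell})$ at every grid point. For related ghost-point closures, which use the differential equation instead of interpolation, see [1].

**Theorem 3.** *For every $\ell\ge2$ and $n\ge3\ell(2\ell+1)^2$, the eigenvalues of $\widetilde L_\ell$ are real, positive and simple. Moreover, $\|(h^{-2}\widetilde L_\ell)^{-1}\|_\infty\le\sqrt\ell$.*

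### 2.3 Boundary Conditions and Factorization of the Symbol

Put $m=d+1$. Since $p(K)$ is exact in degree $d$, the matrix $L$ applies $p(K)$ at $1,\dots,n$ after extrapolating $u$ by polynomials of degree $d$. The conditions at the left end are therefore $\mathcal Bu=0$, where
$$\mathcal Bu=\bigl(u_0,\ ((I-E)^mu)_{-1},\ \dots,\ ((I-E)^mu)_{1-\ell}\bigr)^\top.$$

We say that $u$ has *parity* $\sigma=\pm1$ if $u_{N-j}=\sigma u_j$. The matrix $L$ preserves parity. For any sequence $u$, the values $u_0,\dots,u_{1-\ell}$ differ from those that the scheme builds from $u_1,\dots,u_n$ by linear functions of $\mathcal Bu$. Hence, if $u$ has parity $\sigma$ and $p(K)u=\lambda u$ at $1,\dots,n$, then
$$(L-\lambda)(u_1,\dots,u_n)^\top=Z_\sigma\,\mathcal Bu, \tag{2.2}$$
where $Z_\sigma$ is independent of $u$ and $\lambda$ and has columns of parity $\sigma$.

Let $q(x,y)=(p(x)-p(y))/(x-y)$, a symmetric polynomial. For $y\ge0$, write $q=\sum_iq_i(y)x^i$. Since $0<c_{k+1}<c_k/4$, we have $q_0\ge1$ and $0\le q_{i+1}\le q_i/4$. So for $x,y\ge0$, the function $q$ increases in $x$ while $(4-x)q$ decreases. In particular,
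$$q\ge1,\qquad 0\le\partial_x\log q\le\frac1{4-x}\quad(0\le x<4,\ y\ge0). \tag{2.3}$$

For $\lambda\notin[0,\Lambda]$, the roots of $p(x)=\lambda$ are $X(z_1),\dots,X(z_\ell)$ with $0<|z_r|<1$. This gives the Wiener–Hopf factorization
$$p(X(z))-\lambda=C_\lambda A_\lambda(z)A_\lambda(1/z),\qquad A_\lambda(z)=\prod_r(1-z_rz),\qquad C_\lambda\ne0. \tag{2.4}$$
The coefficients of $A_\lambda$ are analytic in $\lambda$, and $A_\lambda\to1$ as $\lambda\to\infty$.

For $y\in[0,4]$, the *parasitic roots* are the $\ell-1$ numbers $a$ with $0<|a|<1$ and $q(X(a),y)=0$. None of them is negative, by the positivity of $q$. With $B_y(z)=\prod_a(1-az)$ we have
$$q(X(z),y)=\gamma(y)B_y(z)B_y(1/z),$$
where $\gamma(y)$ is the geometric mean of $q(X(z),y)$ over $|z|=1$. The polynomial $B_y$ is real and depends analytically on $y$. From the upper half-plane, $A_\lambda$ extends continuously to $[0,\Lambda]$, with
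$$A_\lambda(z)=(1-e^{i\theta}z)B_y(z),\qquad \lambda=p(y),\quad y=X(e^{i\theta}),\quad 0\le\theta\le\pi. \tag{2.5}$$

**Lemma 1.** *Let $f$ be a real rational function with no zeros or poles in $|z|<1$, and let $f(0)=1$.*

1. *If $f$ is a polynomial of degree $r$, then $|t^rf(1/t)|\le f(t)$ for real $0<|t|<1$.*
2. *If $|f(e^{i\varphi})|$ is nondecreasing on $(0,\pi)$, then $f(-t)\ge1$ for $0\le t<1$.*
3. *If it is nonincreasing, then $\arg f(e^{i\vartheta})\ge0$ for $0<\vartheta<\pi$, where the branch is fixed by $\arg f(0)=0$.*

*Proof.* Part 1 follows from $|t-a|\le|1-\bar at|$ for $|a|\le1$. The even function $g(\varphi)=\log|f(e^{i\varphi})|$ has mean zero, and the Poisson kernel at $-t$ increases on $(0,\pi)$. Chebyshev's integral inequality then gives part 2. Part 3 follows from the conjugate function formula
$$\arg f(e^{i\vartheta})=\frac{\sin\vartheta}{\pi}\int_0^\pi\frac{g(\varphi)-g(\vartheta)}{\cos\varphi-\cos\vartheta}\,d\varphi.\qquad\square$$

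Apply part 2 to $B_y$ and part 3 to $(1+z)B_y$, and note that $q(x,y)/\gamma\le q(x,y)/q(0,y)\le4/(4-x)$. For $0\le t<1$ and $0<\vartheta<\pi$ we obtain
$$B_y(-t)\ge1,\qquad \arg B_y(e^{i\vartheta})\ge-\frac\vartheta2,\qquad |B_y(e^{i\vartheta})|\le\frac1{\cos(\vartheta/2)}. \tag{2.6}$$

## 3 Spectral Analysis of the Schemes with $d\le5$

### 3.1 Step A: Computation of the Characteristic Function

Let $\theta\in[0,\pi]$, $z=e^{i\theta}$ and $y=X(z)$. Each parasitic root $a$ gives a solution $a^j+\sigma a^{N-j}$ of $p(K)u=p(y)u$ with parity $\sigma$. We choose $\beta_1,\dots,\beta_{\ell-1}$ so that the functional
$$\Gamma(u)=u_0-\sum_k\beta_k((I-E)^mu)_{-k}$$
annihilates these solutions. This means that, for each $a$,
$$\sum_{k}\beta_k\bigl(a^{-k}+\sigma(-1)^ma^{N-m+k}\bigr)=\frac{1+\sigma a^N}{(1-a)^m}. \tag{3.1}$$
The value of $\Gamma$ on the sequence $z^j$ is
$$J_\sigma(\theta)=1-(1-z)^m\sum_k\beta_kz^{-k}.$$

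**Lemma 2.** *The system (3.1) is nonsingular. Its solution is real, continuous in $\theta$, and bounded independently of $n$. One can write $J_\sigma=1+b_\sigma e^{-i\chi_\sigma}$ with $b_\sigma\ge0$ and*
$$0\le\chi_\sigma\le2(\pi-\theta),\qquad b_\sigma<0.985\ \text{ if }y\le2.02,\qquad |J_+-J_-|\le0.011\,b_+.$$

*Proof.* Let $\ell=2$. Then $a+1/a=14+y$, so $0<a<0.0718$, and
$$\beta_1=\frac{a(1+\sigma a^N)}{(1-a)^m\,(1+\sigma(-1)^ma^{N-m+2})}.$$
Since $m\le6\le N$, we have $0<\beta_1<0.113$, and changing $\sigma$ changes $\beta_1$ by less than $1.1\%$. From $1-z=\sqrt y\,e^{-i(\pi-\theta)/2}$ we get $b_\sigma=\beta_1y^{m/2}$ and $\chi_\sigma=(m-2)(\pi-\theta)/2$. All claims follow, because $0.113\cdot2.02^3<0.94$. The case $\ell=3$ is proved in Appendix A. $\square$

### 3.2 Step B: Location of the Eigenvalues

*Proof of Theorem 1.* If $y\le2.02$, Lemma 2 gives $\operatorname{Re}J_\sigma>0.015$. If $y>2.02$, then $\theta>\pi/2+0.01$, so $0\le\chi_\sigma\le\pi-0.02$ and $|J_\sigma|\ge b_\sigma\sin0.02$. In both cases,
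$$J_\sigma\notin(-\infty,0],\qquad |J_+-J_-|<|J_+|.$$
The principal argument $\eta_\sigma$ of $J_\sigma$ is therefore continuous on $[0,\pi]$. It vanishes at both endpoints, where $J_\sigma$ is real, and $|\eta_+-\eta_-|<\pi/2$.

Put $\psi_\sigma(\theta)=N\theta-2\eta_\sigma(\theta)$. Both functions $\psi_\pm$ run from $0$ to $N\pi$, and they differ by less than $\pi$. Applying the intermediate value theorem to $\psi_+$ and $\psi_-$ alternately, we find $0<\theta_1<\dots<\theta_n<\pi$ with
$$\psi_\sigma(\theta_k)=k\pi,\qquad \sigma=(-1)^{k+1}.$$

Fix $k$ and take $\theta=\theta_k$. Let $s_j$ be the real part of $z^{j-N/2}$ if $\sigma=1$, and its imaginary part if $\sigma=-1$. Then $s$ has parity $\sigma$, and $\Gamma(s)$ equals $|J_\sigma|\cos(\psi_\sigma/2)$ or $-|J_\sigma|\sin(\psi_\sigma/2)$, respectively. So $\Gamma(s)=0$.

Since (3.1) is nonsingular, we can add parasitic solutions of parity $\sigma$ to $s$ so that the sum $u$ satisfies $((I-E)^mu)_{-i}=0$ for $1\le i<\ell$. Then $u_0=\Gamma(u)=0$, and hence $\mathcal Bu=0$. The sequence $u$ is a nonzero solution of a recurrence of order $2\ell<n$, so it cannot vanish at all of $1,\dots,n$. By (2.2), $\lambda_k=p(2-2\cos\theta_k)$ is an eigenvalue. These are $n$ distinct numbers in $(0,\Lambda)$, so they form the whole spectrum.

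Finally, $|\eta_\sigma|<\pi$ gives $\theta_k<3k\pi h$, and $J_\sigma=1+O(\theta^m)$ gives $\eta_\sigma=O(\theta^m)$. Since $m\ge2\ell$, we have $N\theta_k=k\pi+O((kh)^{2\ell})$. The error bound now follows from (2.1). $\square$

## 4 Spectral Analysis of the Schemes with $d\ge6$

In this section $\ell\ge3$, $m\ge7$, $m-\ell\ge4$ and $\Lambda>6$.

### 4.1 Step A: Computation of the Boundary Determinant

For a polynomial $U$ of degree at most $\ell$ and $\lambda\ne0$, define
$$\Phi(s)=\frac{U(e^s)}{(1-e^s)^m},\qquad \mathcal H_\lambda[U]=-\lambda\operatorname*{Res}_{s=0}\frac{\Phi(s)}{s^2+\lambda},\qquad H(\lambda)=\mathcal H_\lambda[A_\lambda].$$
The quantity $\mathcal H_\lambda[U]$ is linear in $U$, and it is real when $U$ and $\lambda$ are real. It is a polynomial in $1/\lambda$ with constant term
$$-\operatorname*{Res}_{z=1}\frac{U(z)}{z(1-z)^m}=U(0).$$
So $H$ is analytic for $\operatorname{Im}\lambda>0$, continuous up to the real axis except at $0$, and tends to $1$ at infinity.

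**Lemma 3.** *Suppose $H$ has $\nu$ zeros in $\operatorname{Im}\lambda>0$, counted with multiplicity. Then for large $n$, at least $4\nu$ eigenvalues of $L$ are nonreal, and they converge to these zeros and their conjugates.*

*Proof.* Let $f_j$ be the coefficient of $z^j$ in $1/A_\lambda(z)$, with $f_j=0$ for $j<0$, and put
$$v_j=\sum_{i\ge0}\binom{d+i}{i}f_{j+i}.$$
Then $(I-E)^mv=f$. Both sequences decay exponentially as $j\to+\infty$, locally uniformly in $\lambda$. The sequence $A_\lambda(E^{-1})v$ vanishes for $j\ge1$, and by (2.4) so does $(p(K)-\lambda)v$.

For $\max_r|z_r|<\rho<1$,
$$v_0=\frac1{2\pi i}\oint_{|z|=\rho}\frac{dz}{z(1-z)^mA_\lambda(1/z)}
=-\operatorname*{Res}_{z=1}\frac{C_\lambda A_\lambda(z)}{z(1-z)^m\,(p(X(z))-\lambda)}.$$
Substitute $z=e^s$. The pole has order at most $m\le2\ell+2$, so by (2.1) we may replace $p(X(e^s))$ by $-s^2$ without changing the residue. Thus
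$$v_0=-C_\lambda H(\lambda)/\lambda. \tag{4.1}$$

Fix $\sigma$ and consider the sequences $u^{(i)}_j=v_{j+i}+\sigma v_{N-j+i}$ for $0\le i<\ell$. Let $\mathcal U_N$ have as columns their restrictions to $1,\dots,n$, and let $\mathcal M_N$ have columns $\mathcal Bu^{(i)}$. By (2.2),
$$(L-\lambda)\,\mathcal U_N=Z_\sigma\mathcal M_N.$$
As $N\to\infty$, the matrix $\mathcal M_N$ converges locally uniformly to an upper triangular matrix with diagonal $(v_0,1,\dots,1)$.

The first $\ell$ rows of $\mathcal U_N$ converge to a nonsingular matrix. Indeed, suppose a combination of the $E^iv$ vanishes at $1,\dots,\ell$. The recurrence given by $A_\lambda(E^{-1})$ shows that it vanishes for all $j\ge1-\ell$. The same combination of the $E^if$ then vanishes at $1-\ell,\dots,0$, so it is trivial.

For large $N$ we can therefore complete $\mathcal U_N$ locally, by constant columns, to a basis of the vectors of parity $\sigma$. It follows that $\det\mathcal M_N$ divides the characteristic polynomial of $L$ on that subspace, as an analytic function. Now apply (4.1) and Hurwitz's theorem for each parity, and use that $L$ is real. $\square$

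Write $\lambda=\vartheta^2$ with $\vartheta$ in the closed first quadrant. For real $\xi$ put
$$t=e^{-\xi},\qquad D=(\xi^2+(\pi-\vartheta)^2)(\xi^2+(\pi+\vartheta)^2),\qquad g(\xi)=\frac{4\vartheta\xi}{D}.$$

**Lemma 4.** *If $\vartheta\ne0$ and $\operatorname{Re}\vartheta<\pi$, then*
$$\mathcal H_\lambda[U]=\frac\vartheta2\,(V+\Pi),\qquad V=\int_{-\infty}^\infty\frac{U(-t)}{(1+t)^m}\,g(\xi)\,d\xi,\qquad \Pi=\frac{\Phi(i\vartheta)-\Phi(-i\vartheta)}{i}.$$
*If $\vartheta>\pi$, the same formula holds with $\Pi=0$.*

*Proof.* Integrate $\Phi(s)/(s^2+\lambda)$ around the strip $|\operatorname{Im}s|<\pi$. The function $\Phi$ is bounded at both ends of the strip, and on both edges $\Phi(-\xi\pm i\pi)=U(-t)(1+t)^{-m}$. The edges contribute $-V/(2\vartheta)$ to the sum of the residues. Apart from $s=0$, the only possible poles are $\pm i\vartheta$. When they lie in the strip, their residues add up to $\Pi/(2\vartheta)$. $\square$

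For $0<\vartheta<\pi$ we write $\zeta=e^{i\vartheta}$ and $\kappa=|1-\zeta|=2\sin(\vartheta/2)$. For $\xi_0>0$,
$$G(\xi_0,\vartheta):=\int_{\xi_0}^\infty g\,d\xi=\frac1{2\pi}\log\frac{\xi_0^2+(\pi+\vartheta)^2}{\xi_0^2+(\pi-\vartheta)^2},$$
and this increases with $\vartheta$.

### 4.2 Step B: Counting the Nonreal Zeros

**Lemma 5.** *$H(\lambda)>0$ for $\lambda<0$ and for $\lambda\ge\Lambda$.*

*Proof.* In both cases $A=A_\lambda$ is real. We apply Lemma 4 with $U=A$.

Let $\lambda=-\tau^2$ with $\tau>0$. Then $H=\frac\tau2(\Phi(-\tau)-\Phi(\tau)+iV)$. No $z_r$ is negative, so $0<A(-t)\le(1+t)^m$ for all $t>0$. Hence
$$-iV<\int_0^\infty\Bigl(\frac1{(\xi-\tau)^2+\pi^2}-\frac1{(\xi+\tau)^2+\pi^2}\Bigr)d\xi<1.$$
Put $\rho=e^{-\tau}$. Lemma 1(1) and the bound $A(\rho)\ge(1-\rho)^\ell$ give
$$\Phi(-\tau)-\Phi(\tau)\ge\frac{1-\rho^{m-\ell}}{(1-\rho)^{m-\ell}}\ge1.$$
So $H>0$.

Now let $\lambda\ge\Lambda$. The function $(\lambda-p(x))/(4-x)=(\lambda-\Lambda)/(4-x)+q(x,4)$ increases on $[0,4)$. Lemma 1(2), applied to $A/(1+z)$, gives $A(-t)\ge1-t$ for $0<t<1$. Folding the integral at $\xi=0$ and using Lemma 1(1), we get
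$$V=\int_0^\infty\frac{A(-t)-t^mA(-1/t)}{(1+t)^m}\,g\,d\xi\ge\int_0^\infty\frac{(1-t)(1-t^4)}{(1+t)^m}\,g\,d\xi>0.$$
This settles the case $\lambda>\pi^2$.

It remains to treat $\Lambda\le\lambda<\pi^2$, where $\vartheta>2.44$ and $\kappa>1.878$. By convexity, $\lambda-p(x)\ge\lambda(4-x)/4$ on $[0,4]$. Taking geometric means over the unit circle gives $|C_\lambda|\ge\lambda/4$. So $|A|\le2$ on the circle, and $\kappa^m|\Pi|\le4$. On the other hand, keeping only $\xi\ge2$ in the last integral gives
$$\kappa^mV\ge0.86\cdot1.65^7\cdot G(2,2.44)>0.86\cdot33\cdot0.32>9.$$
Thus $H\ge\frac52\vartheta\kappa^{-m}$. The case $\lambda=\pi^2$ follows by continuity. $\square$

Now let $0<\lambda=\vartheta^2=p(y)\le\Lambda$ and $B=B_y$. By (2.5),
$$H=e_0-e^{i\theta}e_1,\qquad e_0=\mathcal H_\lambda[B],\quad e_1=\mathcal H_\lambda[zB],$$
where $e_0$ and $e_1$ are real. We compare $H$ with $\widetilde H=e_0-\zeta e_1$.

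From now on, $V$ and $\Pi$ refer to $U=(1-\zeta z)B$. Then $\widetilde H=\frac\vartheta2(V+\Pi)$. Since $U(1/\zeta)=0$, we have
$$\Pi=2\kappa^{-m}\sin\vartheta\;B(\zeta)\,e^{i(m-2)(\pi-\vartheta)/2}. \tag{4.2}$$

**Lemma 6.** *$\operatorname{Re}V>0$ for $0<\vartheta\le\sqrt\Lambda$. There is $\vartheta_0\in(0,1.7)$ such that $|V|<|\Pi|$ for $\vartheta<\vartheta_0$ and $|V|>|\Pi|$ for $\vartheta>\vartheta_0$. At $\vartheta_0$, the derivative of $|V/\Pi|$ is positive and $|\arg V|<0.253$. Finally, $\limsup_{d\to\infty}\vartheta_0\le\pi/3$.*

The proof is given in Appendix B.

*Proof of Theorem 2.* We follow a continuous argument of $H$ along the real axis from $-\infty$ to $+\infty$. We pass above $0$, and also above $\lambda_0=\vartheta_0^2$ if $H$ vanishes there. By Lemma 5, we may start with $\arg H=0$ on the negative axis. By the argument principle and Lemma 5 again, $\arg H(\Lambda)=2\pi\nu$, where $\nu$ is the number of zeros in the upper half-plane.

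*Behavior near $0$.* For small $\lambda$ in the closed upper half-plane, (2.5) holds with complex $\theta=\vartheta(1+o(1))$. In Lemma 4 with $U=A_\lambda$, the integral is bounded and $\Phi(-i\vartheta)=o(\Phi(i\vartheta))$. Hence
$$H\sim B_0(1)(-i\vartheta)^{2-m},\qquad B_0(1)>0.$$
Therefore $\arg H\to(m-2)\pi/2$ as $\lambda\to0^+$. By (4.2), $\widetilde H/H\to1$, and we give $\arg\widetilde H$ the same limit.

*Comparison of $H$ and $\widetilde H$.* For $0<\lambda<\Lambda$, both $e^{i\theta}$ and $\zeta$ lie in the open upper half-plane. So a convex combination of $H$ and $\widetilde H$ vanishes only if $e_0=e_1=0$. At $\lambda=\Lambda$ no such combination vanishes, because $H(\Lambda)>0$ and $\operatorname{Im}\zeta>0$.

By Lemma 6, $\widetilde H$ can vanish only at $\lambda_0$, and the zero is then simple. In that exceptional case, divide the analytic functions $e_0$ and $e_1$ by $\lambda-\lambda_0$ and repeat the argument. This shows that $H$ also has a simple zero and that $H/\widetilde H$ extends continuously to $\lambda_0$, avoiding $(-\infty,0]$. Both arguments then drop by $\pi$ on the detour. In all cases,
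$$|\arg H-\arg\widetilde H|<\pi\quad\text{on }(0,\Lambda]. \tag{4.3}$$

*The phase at $\vartheta_0$.* Put
$$\Theta=\tfrac12(m-2)(\pi-\vartheta_0)+\arg B(e^{i\vartheta_0})-\arg V(\vartheta_0).$$
If $m\ge8$, then (2.6) gives
$$\Theta>3(\pi-1.7)-0.85-0.253>\pi.$$
If $m=7$, then $\ell=3$, and both parasitic roots have modulus less than $0.097$ by Appendix A. So $|\arg B|<0.195$, and
$$\Theta>2.5(\pi-1.7)-0.195-0.253>3.15>\pi.$$

*The count.* For $\vartheta<\vartheta_0$, the argument of $\widetilde H$ stays within $\pi/2$ of the continuous argument of $\Pi$ given by (4.2). So $\arg\widetilde H-\arg V$ has a left limit of at least $\Theta-\pi/2$ at $\vartheta_0$. For $\vartheta>\vartheta_0$, this difference stays within $\pi/2$ of $2\pi k$, for a fixed integer $k$.

If $\widetilde H(\lambda_0)\ne0$, it follows that $2\pi k\ge\Theta-\pi>0$. If $\widetilde H(\lambda_0)=0$, then $\Theta$ is an odd multiple of $\pi$, so $\Theta\ge3\pi$ and $2\pi k\ge\Theta-2\pi>0$.

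At $\lambda=\Lambda$ we have $|\arg\widetilde H-2\pi k|<\pi$, because $\operatorname{Re}V>0$. By (4.3), $|2\pi\nu-2\pi k|<2\pi$. Hence
$$\nu=k\ge\max\{1,\ \Theta/(2\pi)-1\}.$$
The last part of Lemma 6 gives $\Theta\ge(\pi/3-o(1))d$, so $4\nu\ge(2/3-o(1))d$. Lemma 3 completes the proof. $\square$

## 5 Spectral Analysis of the Stretched Schemes

Let $K_n=\operatorname{Tridiag}(-1,2,-1)$. Odd reflection alone would give the matrix $S=p(K_n)$, whose eigenvalues are $p(2-2\cos(k\pi/N))$ for $1\le k\le n$. Write $\widetilde L_\ell=S+R$.

### 5.1 Step A: A Resolvent Estimate

**Lemma 7.** *Let $\lambda=p(y)$ and $y=2-2\cos\theta$, where $\theta=0$ or $\theta=(k+\frac12)\pi/N$ with $0\le k\le n$. Then $\|(S-\lambda)^{-1}R\|_\infty<1/2$.*

*Proof.* Put $r=2\ell+1$. For $k\ge1$, the Lagrange polynomial of the node $k^2$ among $0,1,4,\dots,r^2$ is
$$l_k(s)=\pm\frac{2}{k^2}\,\frac{(r!)^2}{(r-k)!\,(r+k)!}\;s\prod_{1\le i\le r,\ i\ne k}\Bigl(1-\frac s{i^2}\Bigr).$$
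The factorial ratio is at most $1$. For $0\le s\le1/3$, therefore,
$$\sum_{k\ge1}|l_k(s)+l_k(-s)|\le\frac{2\pi^2}{3}\,s\sinh\frac{\pi^2s}{6}\le12s^2.$$
If $\|u\|_\infty\le1$, it follows that $|P(j)+P(-j)|\le12j^2/M^2$ for $1\le j<\ell$.

The coefficient of $E^{\pm k}$ in $p(K)$ has modulus $2k^{-2}\binom{2\ell}{\ell+k}/\binom{2\ell}{\ell}$, and $\sum_{i+j=k}ij^2\le k^4/12$. Adding the contributions of both ends, we obtain
$$\sum_i\min(i,N-i)\,|(Ru)_i|\le\frac4{M^2}\sum_{k\ge1}k^2\frac{\binom{2\ell}{\ell+k}}{\binom{2\ell}{\ell}}=\frac{\ell\,4^\ell}{M^2\binom{2\ell}{\ell}}\le\frac{2\ell^{3/2}}{M^2}.$$

We have $S-\lambda=(K_n-y)\,q(K_n,y)$. The inverse of $K_n-y$ is symmetric, with entries
$$\frac{\sin(i\theta)\sin((N-j)\theta)}{\sin\theta\,\sin(N\theta)},\qquad i\le j.$$
For $\theta=0$ the entries are $i(N-j)/N$, and for the other values of $\theta$ we have $|\sin N\theta|=1$. In both cases, every entry in column $j$ is at most $\min(j,N-j)$ in modulus. Hence $\|(K_n-y)^{-1}R\|_\infty\le2\ell^{3/2}/M^2$.

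On odd $2N$-periodic extensions, $q(K_n,y)^{-1}$ acts as convolution with the Fourier coefficients of $f(\varphi)=1/q(x,y)$, where $x=X(e^{i\varphi})$. Besides (2.3), we have $x\,\partial_x\log q\le\ell-1$. Thus $0<f\le1$ and
$$|f'|\le\sqrt{x(4-x)}\;\partial_x\log q\le\sqrt{\ell-1}.$$
The Cauchy–Schwarz inequality and Parseval's identity give
$$\|q(K_n,y)^{-1}\|_\infty\le\sum_k|\hat f_k|\le1+\pi\sqrt{(\ell-1)/3}\le2.1\sqrt\ell.$$
The product of the two bounds is $4.2\ell^2/M^2<1/2$. $\square$

### 5.2 Step B: Location of the Eigenvalues

*Proof of Theorem 3.* The $n+1$ positive values of $\lambda$ in Lemma 7 strictly interlace the eigenvalues of $S$. At each of them $\det(I+(S-\lambda)^{-1}R)>0$, so $\det(\widetilde L_\ell-\lambda)$ has the sign of $\det(S-\lambda)$. These signs alternate, which gives $n$ distinct positive eigenvalues. Taking $\lambda=0$ gives
$$\|\widetilde L_\ell^{-1}\|_\infty\le2\|S^{-1}\|_\infty\le2\cdot2.1\sqrt\ell\cdot N^2/8\le\sqrt\ell\,N^2.\qquad\square$$

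## 6 Conclusion

Among the schemes $L_{\ell,d}$ with $\ell\ge2$ and $|d-2\ell|\le1$, the spectrum is real for all $n\ge2\ell+1$ if and only if $d\le5$. Order six is attained, and no higher order is. The barrier comes from this choice of closure, since stretched nodes give a real spectrum at every even order once $n\ge3\ell(2\ell+1)^2$. We have not determined how large $n$ must be in Theorem 2, nor the smallest stencil width that would suffice in Theorem 3.

## Appendix A: On the Sixth-Order Scheme

We prove Lemma 2 for $\ell=3$, where $m=6$ and $N\ge8$.

**The parasitic roots.** We have $90q=x^2+(y+7.5)x+y^2+7.5y+90$. So the parasitic roots are a conjugate pair $a,\bar a$, and $w=a+1/a$ satisfies
$$\operatorname{Re}w=5.75+y/2,\qquad |w|^2=y^2+9.5y+109.$$
On $[0,4]$, the ratio $\operatorname{Re}w/|w|$ increases and $|\arg w|$ lies between $52.6^\circ$ and $56.6^\circ$. Write $a=re^{i\alpha}$ with $0<\alpha<\pi$, and put $\delta=-\arg(1-a)$. From $1/r-r\le|w|\le1/r+r$ and $a=(1+a^2)/w$ we get
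$$r<0.097,\qquad 52^\circ<\alpha<57.2^\circ,\qquad 0<\delta<5.6^\circ,\qquad |1-a|>0.94.$$

**The coefficients.** The system (3.1) consists of the equation $\beta_1\hat a+\beta_2=\hat b$ and the corresponding equation at $\bar a$, where
$$\hat a=a\,\frac{1+\sigma a^{N-4}}{1+\sigma a^{N-2}},\qquad \hat b=\frac{a^2}{(1-a)^6}\,\frac{1+\sigma a^N}{1+\sigma a^{N-2}}.$$
The logarithms of the two factors containing $\sigma$ are less than $10^{-4}$ in modulus. Hence $\alpha_1=\arg\hat a$ and $\alpha_2=\arg\hat b$ are within $0.01^\circ$ of $\alpha$ and $2\alpha+6\delta$, respectively, and
$$51.9^\circ<\alpha_1<57.3^\circ,\qquad 103^\circ<\alpha_2<149^\circ,\qquad 51.9^\circ<\alpha_2-\alpha_1<91^\circ.$$
Since $\hat a$ is not real, the system is nonsingular. Its solution is
$$\beta_1=\frac{|\hat b|\sin\alpha_2}{|\hat a|\sin\alpha_1},\qquad \beta_2=-\frac{|\hat b|\sin(\alpha_2-\alpha_1)}{\sin\alpha_1}.$$
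The bounds above give $0<\beta_1<0.18$ and $0<-\beta_2<0.2\beta_1$.

**The phase.** Since $(1-z)^2=-yz$, we have $J_\sigma=1+y^3z(\beta_1z+\beta_2)$. The signs of $\beta_1$ and $\beta_2$ put the argument of $\beta_1z+\beta_2$ in $[\theta,\pi]$. So we may take
$$b_\sigma=y^3|\beta_1z+\beta_2|,\qquad \pi-\theta\le\chi_\sigma\le2(\pi-\theta).$$

**The modulus.** If $y\le1.6$, then $b_\sigma<1.6^3\cdot1.2\cdot0.18<0.89$. If $1.6\le y\le2.02$, then $11.258<|w|<11.51$ and $|\arg w|>53.99^\circ$. We obtain in turn
$$0.086<r<0.0896,\quad \alpha>53.5^\circ,\quad \operatorname{Re}a<0.0533,\quad \operatorname{Im}a>0.0691,$$
$$|1-a|^{-6}<1.39,\quad \delta>3.95^\circ,\quad \alpha_2>130.6^\circ.$$
Therefore
$$\beta_1<\frac{0.0896\cdot1.391\cdot0.76}{0.803}<0.118,\qquad |\beta_2|<\frac{0.0896^2\cdot1.391}{0.803}<0.014.$$
As $\cos\theta\ge-0.01$, this gives $|\beta_1z+\beta_2|<0.119$. Hence $b_\sigma<0.119\cdot2.02^3<0.985$.

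**The dependence on $\sigma$.** Changing $\sigma$ changes $\log\hat a$ and $\log\hat b$ by less than $2\cdot10^{-4}$. The three angles in the formulas for $\beta_1$ and $\beta_2$ lie in a range where $|\cot|<1.7$. So each coefficient changes by less than $0.2\%$. With the coefficients taken at $\sigma=1$,
$$|J_+-J_-|\le0.002\,y^3(\beta_1+|\beta_2|)\le0.003\,y^3(\beta_1-|\beta_2|)\le0.003\,b_+.\qquad\square$$

## Appendix B: On the Estimates for $V$ and $\Pi$

We prove Lemma 6. For $\xi>0$, that is, $0<t<1$, put
$$d\omega=\frac{B(-t)}{(1+t)^m}\,g\,d\xi,\qquad \mu=\frac{t^{m-2}B(-1/t)}{B(-t)}.$$
The polynomial $B$ is positive on the negative axis, so Lemma 1(1) gives $0<\mu\le t^3$. Folding the integral at $\xi=0$, we get
$$V=V_0+\zeta V_1,\qquad V_0=\int(1-t^2\mu)\,d\omega,\qquad V_1=\int t(1-\mu)\,d\omega>0.$$
Together with (2.6) and (4.2), this yields
$$\operatorname{Re}V\ge V_0-V_1\ge\int(1-t)\,d\omega\ge\int_0^\infty\frac{1-t}{(1+t)^m}\,g\,d\xi>0,\qquad |\Pi|\le2\kappa^{1-m}. \tag{B.1}$$

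**The range $\vartheta\ge1.7$.** Here $\kappa^6>11.5$, and $\kappa>1+t$ for $\xi\ge1$. So by (B.1),
$$\kappa^{m-1}|V|\ge11.5\int_1^\infty W(\xi)\,g\,d\xi,\qquad W(\xi)=\frac{1-t}{(1+t)^7}.$$
The function $W$ increases with $\xi$, and $G$ increases with $\vartheta$. The following values are rounded down.

| $\xi$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $W(\xi)$ | 0.070 | 0.355 | 0.676 | 0.864 | 0.947 |
| $G(\xi,1.7)$ | 0.329 | 0.239 | 0.170 | 0.124 | 0.092 |

Bounding $W$ below by a step function, we see that the integral is at least
$$0.070\cdot0.329+0.285\cdot0.239+0.321\cdot0.170+0.188\cdot0.124+0.083\cdot0.092>0.176.$$
Thus $\kappa^{m-1}|V|>2$, and $|V|>|\Pi|$.

**The argument of $V$ for $\vartheta\le1.7$.** The density of $\omega$ with respect to $dt$ is
$$(1+t)^{-5}\cdot\frac{B(-t)}{(1+t)^{\ell-1}}\cdot(1+t)^{-(m-\ell-4)}\cdot e^\xi g(\xi).$$
The last three factors are nonincreasing in $t$. For the one containing $B$, use $\operatorname{Re}\frac a{1+at}\le\frac1{1+t}$ for $|a|\le1$. For the last one, use
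$$\partial_\xi\log(e^\xi g)\ge1-\frac1{\pi-\vartheta}-\frac1{\pi+\vartheta}>0.$$
The mean of $t$ under the weight $(1+t)^{-5}$ on $(0,1)$ is $11/45$. Chebyshev's inequality therefore gives
$$\int t\,d\omega\le\frac14\int d\omega. \tag{B.2}$$
Consequently,
$$V_1-\tfrac14V_0=\int(t-\tfrac14)\,d\omega-\int\mu t(1-\tfrac t4)\,d\omega\le0,$$
and $|\arg V|\le\arcsin\frac14<0.253$.

**Monotonicity of $|V/\Pi|$ for $\vartheta\le1.7$.** Primes denote derivatives in $\vartheta$, with $y=y(\vartheta)$ determined by $p(y)=\vartheta^2$. Since $p(2.31)>1.7^2$, we have $y<2.31$. Hence
$$(4-y)\,\frac{dp}{dy}\ge(4-y)\Bigl(1+\frac y6+\frac{y^2}{30}\Bigr)>2.64,\qquad 0<\frac{y'}{4-y}<1.3.$$
By (2.3) and the symmetry of $q$, we get $0\le(\log q(x,y))'\le1.3$ for every fixed $x\ge0$.

Put $\widehat B=\sqrt\gamma\,B$. For $0<t<1$, the number $2\log\widehat B(-t)$ is a Poisson average of $\log q$, and $\widehat B(-t)\widehat B(-1/t)=q(X(-t),y)$. Therefore
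$$(\log\widehat B(-t))'\in[0,\,0.65],\qquad (\log\widehat B(-1/t))'\in[-0.65,\,1.3].$$
Also $D\ge(\xi^2+\pi^2-\vartheta^2)^2$ and $4\vartheta<\pi^2-\vartheta^2$, so
$$-(\log D)'=\frac{4\vartheta(\pi^2-\vartheta^2-\xi^2)}{D}\in[-\tfrac18,\,1].$$

Now write
$$\widehat V:=\frac{\sqrt\gamma\,V}{\vartheta}=\int_0^\infty\bigl[(1+\zeta t)f_+-t(t+\zeta)f_-\bigr]d\xi,\qquad f_+=\frac{4\xi\,\widehat B(-t)}{(1+t)^mD},\quad f_-=\mu f_+.$$
The preceding bounds give
$$|(\log f_+)'-\tfrac34|\le0.9,\qquad |(\log f_-)'-\tfrac34|\le1.55.$$
The measure $f_+\,d\xi$ is a multiple of $\omega$. Using $\mu\le t^3$ and (B.2), we obtain
$$|\widehat V'-\tfrac34\widehat V|\le\int\bigl[0.9(1+t)+1.55\,t(1+t)\mu+t\bigr]f_+\,d\xi\le\int(0.9+5t)f_+\,d\xi\le2.15\int f_+\,d\xi.$$
By (B.1) and (B.2), $|\widehat V|\ge\frac34\int f_+\,d\xi$. Hence $(\log|\widehat V|)'>-2.12$.

By (4.2),
$$\Bigl|\frac V\Pi\Bigr|=\frac{|\widehat V|\,\vartheta\,\kappa^{m-1}}{2\cos(\vartheta/2)\sqrt{q(\kappa^2,y)}},$$
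and (2.3) gives $(\log q(\kappa^2,y))'\le\tan(\vartheta/2)+1.3$. The tangent term cancels against the derivative of $-\log\cos(\vartheta/2)$, leaving
$$\bigl(\log|V/\Pi|\bigr)'>-2.12-0.65+\frac1\vartheta+\frac{m-1}2\cot\frac\vartheta2\ge-2.77+0.58+2.63>0.$$
Since $V/\Pi\to0$ as $\vartheta\to0$, there is a unique $\vartheta_0\in(0,1.7)$ with the stated properties.

**Large $d$.** Fix $\vartheta\in(\pi/3,1.7)$. Then $\kappa>1$, so $\kappa/(1+t)>1$ for large $\xi$. By (B.1), $\kappa^{m-1}|V|\to\infty$ as $m\to\infty$, while $\kappa^{m-1}|\Pi|\le2$. Hence $\vartheta_0<\vartheta$ for all large $d$. $\square$
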